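\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\done}{\hfill$\Box$\medskip}
\title{Optimality of Best-Response Schemes for Stochastic Potential Games: Rounds, Bits, and Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best-response (BR) schemes are favored in networked problems because they appear to need little communication. We determine how little is possible. Consider an $N$-player stochastic Nash game with smooth convex player problems in $\R^n$ and a possibly nonconvex potential. The goal is a profile at which the average gain from a unilateral deviation is at most $\eps$. With the other constants fixed and $n$ large, we prove that this takes $\Theta(\eps^{-1}\min\{N,\eps^{-1}\})$ rounds of communication, $\Theta(N\eps^{-3})$ sampled gradients and, up to a factor $\log(1/\eps)$, $nN\eps^{-1}$ bits. A single asynchronous inexact BR scheme attains all three bounds, and its dependence on delays is also optimal. The two communication lower bounds hold for every randomized protocol, even if each player knows its expected cost exactly and has unlimited computing power. The bound on rounds allows messages exponentially longer than a strategy. The same construction shows that two machines need $\Omega(\eta^{-2})$ rounds and $\Omega(n\eta^{-2})$ bits to find an $\eta$-stationary point of a smooth nonconvex sum, with no span or compression assumption on the algorithm.
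\end{abstract}

\section{Introduction}
In a potential game \cite{MS}, one function records the effect of every unilateral change of strategy. Congestion control, routing and Cournot competition all lead to such games. Lei and Shanbhag \cite{LS} studied stochastic potential games in which each player's problem is convex but the potential need not be. They proved that an asynchronous inexact proximal BR scheme converges almost surely to the set of Nash equilibria, even when rival information is delayed.

\medskip\noindent{\bf Motivation.} The case made in \cite{LS} for BR schemes is economy of communication. In the experiments reported there, BR used about 500 times less communication than stochastic gradient response and about 10 times more samples. Two questions follow. Could some other scheme, perhaps one that exchanges messages quite unlike strategies, communicate still less? And must a saving in communication be paid for in samples? We show that in the worst case the answer to both is no.

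\medskip\noindent{\bf Problems of interest.} Player $i\in\{1,\dots,N\}$ solves
\[
\min_{x_i\in X_i}\ f_i(x_i,x_{-i})\triangleq\E[\psi_i(x_i,x_{-i};\xi)].
\]
A potential $P$ on $X\triangleq\prod_iX_i$ satisfies $P(x_i,x_{-i})-P(x_i',x_{-i})=f_i(x_i,x_{-i})-f_i(x_i',x_{-i})$. We measure accuracy by the Nikaido--Isoda gap per player,
\[
\Reg(x)\triangleq\frac1N\sum_{i=1}^N\reg_i(x),\qquad \reg_i(x)\triangleq f_i(x)-\min_{y\in X_i}f_i(y,x_{-i}),
\]
and seek $\hat x$ with $\E[\Reg(\hat x)]\le\eps$. We consider two problems.

\textbf{(P1)}: {\em Communication.} Each player knows only its own cost. How many rounds, and how many bits, are needed?

\textbf{(P2)}: {\em Sampling.} Costs are accessible only through sampled gradients. How many are needed?

\medskip\noindent{\bf Prior Research.} Three lines of work are relevant; Table \ref{tab} gives a comparison.

{\em (i) Schemes for stochastic potential games.} The guarantees of \cite{LS} are asymptotic. Xiao and Shanbhag \cite{XS} give an asynchronous BR scheme for nonsmooth strongly convex players that uses roughly $\eps^{-6}$ samples. Xiao \cite{X} gives a gradient-response scheme that uses $O(\eps^{-2})$ iterations and $O(\eps^{-4})$ samples. Both bound a stationarity residual. With merely convex players, a residual $\eps$ certifies in general only a regret of order $\eps$. For finite Markov potential games, Song, Mei and Bai \cite{SMB} obtain $\tilde O(\eps^{-3})$ samples by sequential best responses. Our upper bound uses the same classical descent argument, with random inertia (as in \cite{MAS}) to cope with delays. The main novelty here lies in the lower bounds.

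{\em (ii) Communication lower bounds.} The model in which each player knows only its own payoff is standard for finite games \cite{HM}. Strong bit lower bounds are known for exact or very accurate equilibria of finite potential games \cite{BDN,BR}. They do not identify the dependence on $\eps$ for smooth convex players. In smooth distributed optimization, the bit lower bounds of \cite{TL,KA} apply to all protocols but grow only like $n\log(1/\eps)$. The bounds of \cite{AS,LD,HCYY} on many-round methods have the right dependence on accuracy, but restrict the algorithm through span or zero-respecting conditions. We are not aware of earlier tight bounds for smooth nonconvex problems without such a restriction.

{\em (iii) Oracle lower bounds.} Finding an $\eps$-stationary point of a smooth nonconvex function takes $\Theta(\eps^{-2})$ exact gradients \cite{CDHS} and $\Theta(\eps^{-4})$ sampled gradients \cite{ACD}. We borrow the idea of a chain of gates from \cite{CDHS}, and the idea of hiding the next link behind a rare coin and a smoothed indicator from \cite{ACD}.

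\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|c|l|}\hline
Literature & Criterion & Rounds & Bits & Samples & Type of bound\\\hline
\cite{LS} & distance, gap function & -- & -- & -- & asymptotic\\
\cite{XS} & residual & & -- & $\approx\eps^{-6}$ & upper\\
\cite{X} & residual & $\eps^{-2}$ & -- & $\eps^{-4}$ & upper\\
\cite{SMB} & regret (finite games) & & -- & $\eps^{-3}$ & upper\\\hline
{\bf This work} & regret & $\eps^{-1}$ & $n\eps^{-1}$ & $\eps^{-3}$ & upper and lower\\\hline
\end{tabular}
\caption{Dependence on $\eps$ and $n$ for a fixed number of players, omitting logarithms.}\label{tab}
\end{table}

\noindent{\bf Contributions:} Let $L$, $D$ and $M$ bound the smoothness, the diameters and the sampled gradients. Let $\Delta$ bound the available decrease of the potential per player, and put $\kappa\triangleq LD^2/\eps$. For $\eps\ll\Delta\le LD^2\le MD$ and large $n$, we show that the complexity is
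\begin{equation}\label{main}
\frac\Delta\eps\min\{N,\kappa\}\ \text{ rounds},\qquad
\frac{nN\Delta}{\eps}\ \text{ bits},\qquad
\frac{N\Delta M^2D^2}{\eps^3}\ \text{ samples},
\end{equation}
up to universal constants and, for bits, a factor $\log(MD/\eps)$.
{\bf (i)} In Section \ref{s2}, we show that one inexact BR scheme meets all three budgets.
{\bf (ii)} In Section \ref{s3}, we prove the two lower bounds for \textbf{(P1)}. In particular, when $N\le\kappa$, no protocol improves by more than a constant factor on letting one player move per round. The main tool embeds a two-party search problem in a smooth function. Each party repels the answers it knows to be wrong, and all stages of the search share one high-dimensional register.
{\bf (iii)} In Section \ref{s4}, we prove the lower bound for \textbf{(P2)}, which holds already for bilinear costs.

\medskip\noindent{\bf Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, $t_+=\max\{t,0\}$, and $[q]=\{1,\dots,q\}$. For a vector divided into blocks, $|z|_\infty$ is the largest Euclidean norm of a block. The constants $c$ and $C$ are positive and universal. Other symbols introduced within a section are local to it.

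\section{Asynchronous Inexact Best-Response Schemes}\label{s2}
We describe the scheme in Section \ref{s21}, state the assumptions in Section \ref{s22}, and derive its complexity in Section \ref{s23}.

\subsection{Algorithm Design}\label{s21}
We use the information structure of \cite{LS}. At iteration $k$, player $i$ sees $y^i_j(k)=x_j(k-d_{ij}(k))$, where $0\le d_{ij}(k)\le\min\{k,\tau\}$. The delays may depend arbitrarily on the past. In \cite{LS}, delays are offset by a large proximal term, which shortens every move. Here moves keep their full length and are instead made less often.

\begin{algorithm}[ht]
\caption{Asynchronous inexact BR scheme with inertia}\label{alg}
Let $x(0)\in X$ and $p_0,\dots,p_{K-1}\in[0,1]$, not all zero. Set $k:=0$.
\begin{enumerate}
\item[(S.1)] Draw $i_k$ uniformly from $[N]$ and $I_k\sim{\rm Bernoulli}(p_k)$, independently of each other, of the past and of the current delays.
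\item[(S.2)] If $I_k=1$, player $i=i_k$ replaces its strategy by an approximate minimizer of $f_i(\cdot,y^i_{-i}(k))$ over $X_i$. All other strategies are unchanged.
\item[(S.3)] Set $k:=k+1$. If $k<K$, go to (S.1). Otherwise return $\hat x=x(\hat k)$, where $\hat k$ is drawn independently with $\mathbb P(\hat k=l)\propto p_l$.
\end{enumerate}
\end{algorithm}

\subsection{Assumptions and Preliminary Results}\label{s22}
\begin{assumption}\label{A}
The following hold for every $i$.\\
(a) $X_i\subset\R^n$ is compact and convex with diameter at most $D$, and $f_i$ is convex and continuously differentiable in $x_i$.\\
(b) $\|\nabla_{x_i}f_i(x)-\nabla_{x_i}f_i(x')\|\le\sum_jL_{ij}\|x_j-x_j'\|$ on $X$, where $L_{ij}\ge0$ and $\sum_jL_{ij}\le L$.\\
(c) $\psi_i$ is differentiable in $x_i$, $\E[\nabla_{x_i}\psi_i(x;\xi)]=\nabla_{x_i}f_i(x)$, and $\E\|\nabla_{x_i}\psi_i(x;\xi)\|^2\le M^2$ on $X$.\\
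(d) The game has a continuous potential $P$ with $P(x(0))-\min_XP\le N\Delta$.
\end{assumption}
These are the conditions of \cite{LS}, with the Lipschitz constant resolved rival by rival. Step (S.2) is carried out by standard stochastic approximation \cite{NJLS}, followed by rounding.

\begin{lemma}[{\bf inexact best response}]\label{sa}
Let Assumption \ref{A} hold and fix $y_{-i}$. With $J\triangleq\lceil(6MD/\eps)^2\rceil$ sampled gradients, player $i$ can compute $z\in X_i$ such that $\E f_i(z,y_{-i})\le\min_{X_i}f_i(\cdot,y_{-i})+\eps/3$. The point $z$ is described by $\lceil n\log_2(1+12MD/\eps)\rceil$ bits.
\end{lemma}
\pf Write $f=f_i(\cdot,y_{-i})$ and let $z^*$ minimize it. Projected stochastic gradient steps of size $\gamma=D/(M\sqrt J)$ satisfy
\[
2\gamma\,\E[f(z_t)-f(z^*)]\le\E\|z_t-z^*\|^2-\E\|z_{t+1}-z^*\|^2+\gamma^2M^2 .
\]
Hence the average of $J$ iterates has expected error at most $MD/\sqrt J\le\eps/6$. Round it to a fixed $\eps/(6M)$-net of $X_i$ with at most $(1+12MD/\eps)^n$ points. Since $f$ is $M$-Lipschitz, this costs at most $\eps/6$. \done

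\subsection{Convergence Analysis}\label{s23}
\begin{theorem}[{\bf rate under delays}]\label{up}
Let Assumption \ref{A} hold and let (S.2) use Lemma \ref{sa} with fresh samples. Then, with $p_l=0$ for $l<0$,
\[
\E[\Reg(\hat x)]\le\frac{N\Delta}{\sum_kp_k}+\frac\eps3+\frac{LD^2}{N}\max_{k:\,p_k>0}\ \sum_{l=k-\tau}^{k-1}p_l .
\]
\end{theorem}
\pf Suppose player $i$ revises at iteration $k$, and let $\delta(k)$ be its error in the problem it perceives. The function $f_i(\cdot,x_{-i}(k))-f_i(\cdot,y^i_{-i}(k))$ varies over $X_i$ by at most
\[
e_i(k)\triangleq D\sum_{j\ne i}L_{ij}\|x_j(k)-y^i_j(k)\|.
\]
Comparing the new strategy with a true best response therefore gives
\[
P(x(k+1))-P(x(k))\le-\reg_i(x(k))+\delta(k)+e_i(k).
\]
We have $x_j(k)=y^i_j(k)$ unless $j$ revised during iterations $k-\tau,\dots,k-1$. That event has probability at most $Q_k/N$, where $Q_k=\sum_{l=k-\tau}^{k-1}p_l$. Thus $\E e_i(k)\le LD^2Q_k/N$. By the independence in (S.1),
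\[
\E[P(x(k+1))-P(x(k))]\le p_k\big(-\E[\Reg(x(k))]+\eps/3+LD^2Q_k/N\big).
\]
Sum over $k$ and use Assumption \ref{A}(d). \done

\begin{corollary}[{\bf complexity}]\label{cup}
Let Assumption \ref{A} hold and let $\eps\le\min\{\Delta,LD^2,MD/2\}$.\\
(a) Algorithm \ref{alg} attains $\E[\Reg(\hat x)]\le\eps$ within a constant multiple of all three budgets in \eqref{main} at once, with an extra factor $\log(MD/\eps)$ for bits.\\
(b) Under arbitrary delays bounded by $\tau$, it attains this accuracy in $O\big(\frac\Delta\eps(N+\tau\min\{N,\kappa\})\big)$ iterations. The expected numbers of bits and samples are as in (a).
\end{corollary}
\pf Let $V=\lceil3N\Delta/\eps\rceil$. For (a), take $p_k=1$ and $K=V$. Group the iterations into rounds of $m=1+\lfloor N/(3\kappa)\rfloor$, all responding to the profile at the start of the round. Then $\tau=m-1$, and each term in Theorem \ref{up} is at most $\eps/3$. There are $\lceil V/m\rceil$ rounds and $V$ uses of Lemma \ref{sa}.

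For (b), use the faster of two schedules. The first has $p_k=p\triangleq\min\{1,N/(3\kappa\tau)\}$ and $K=\lceil V/p\rceil$. The second has $p_k=1$ when $\tau+1$ divides $k$, $p_k=0$ otherwise, and $K=(\tau+1)V$. In both, each term in Theorem \ref{up} is at most $\eps/3$ and $\sum_kp_k\le V+1$. \done

\begin{remark}
In the misspecified games of \cite{LS}, the gradients depend $L_\theta$-Lipschitz continuously on an unknown $\theta^*$, and convexity and the moment bound hold for every $\theta$. Using an estimate $\theta_i$ in Lemma \ref{sa} adds at most $L_\theta D\,\E\|\theta_i-\theta^*\|$ to the error. When $\theta^*$ solves a strongly convex stochastic program, $O(\eps^{-2})$ samples per player make this term of order $\eps$ \cite{NJLS}. Learning is thus a lower-order cost.
\end{remark}

\section{Lower Bounds on Communication}\label{s3}
We state the result in Section \ref{s31}, construct the hard games in Section \ref{s32}, and complete the proof in Section \ref{s33}. In this section and the next we assume that
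\begin{equation}\label{reg}
N\ge2,\qquad \eps\le c\Delta,\qquad \Delta\le LD^2\le MD,
\end{equation}
where $c$ is sufficiently small.

\subsection{Protocols and Main Result}\label{s31}
The strategy sets and the constants are public. Player $i$ knows the whole function $f_i$, has unlimited computing power, and shares a random seed with the others. In each round every player broadcasts a bit string that depends arbitrarily on what it knows. The length of the string, possibly zero, is determined by the seed and the earlier messages. At the end each player chooses its own $\hat x_i$. Costs are counted in the worst case.

\begin{theorem}[{\bf rounds and bits}]\label{comm}
Assume \eqref{reg}. Let every $X_i$ be the ball of diameter $D$ in $\R^n$ centered at $x_i(0)=0$. Suppose a protocol achieves $\E[\Reg(\hat x)]\le\eps$ on every game that satisfies Assumption \ref{A}.\\
(a) If each message has at most $W$ bits and $n\ge C\kappa^4\ln(NW\kappa)$, it uses at least $c\frac\Delta\eps\min\{N,\kappa\}$ rounds.\\
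(b) If $n\ge C\kappa\ln\kappa$, it uses at least $c\,nN\Delta/\eps$ bits, whatever the number of rounds.
\end{theorem}

\subsection{Game Design and Preliminary Results}\label{s32}
Both parts are reductions from the following {\em relay problem} of length $T$. There are public finite sets of labels $V_0=\{v_0\},V_1,\dots,V_T$ and a public finite set of keys $\mathcal M$. All but $V_0$ have at least two elements. For $k\in[T]$, Alice holds a set $A_k\subseteq V_k$ and a map $a_k:V_{k-1}\to\mathcal M$. Bob holds a set $B_k\subseteq V_k$ and a map $b_k:\mathcal M\to V_k$. Labels in $A_k\cap B_k$ are called {\em common}. It is promised that each label $v_k\triangleq b_k(a_k(v_{k-1}))$ is common. We build a function whose stationary points display common labels.

Any $R\ge2$ objects can be assigned unit vectors in dimension $\lceil400\ln R\rceil$ with pairwise inner products at most $1/10$; normalized random sign vectors do this with positive probability, by Hoeffding's inequality. Fix such a code $\{c_v\}_{v\in V_k}$ for each $k\in[T]$, and such a code $\{e_{k,s}\}$ for $[T]\times\mathcal M$. The variable is $z=(u_1,\dots,u_T,w)$. The block $u_k$ lies in the space of the $k$th code, and the {\em register} $w$ lies in the space of the last code. Thus
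\begin{equation}\label{dim}
\dim z\le C\Big(\ln(T|\mathcal M|)+\sum_{k=1}^T\ln|V_k|\Big).
\end{equation}

For a codeword $e$, let $\ell_e(u)\triangleq50e^Tu-49\|u\|$. For $u\ne0$,
\begin{equation}\label{ell}
u^T\nabla\ell_e(u)=\ell_e(u)\le\|u\|,\qquad 1\le e^T\nabla\ell_e(u)\le\|\nabla\ell_e(u)\|\le99 .
\end{equation}
Call $\{\ell_e\ge1/3\}$ the {\em cell} of $e$. In this cell $u/\|u\|$ is within $1/5$ of $e$, so
\begin{equation}\label{cell}
\|u\|\ge1/3,\qquad \tilde e^Tu\le0.3\|u\|\quad\text{for every other word $\tilde e$ of the same code.}
\end{equation}
In particular, the cells of one code are disjoint closed sets. We write $\ell_v$ for $\ell_{c_v}$.

Fix nondecreasing $C^\infty$ functions $\phi,\chi,h$ with compactly supported derivatives such that
\begin{itemize}
\item $\phi=0$ on $(-\infty,1/2]$ and $\phi=1$ on $[2/3,\infty)$;
\item $\chi=0$ on $(-\infty,1/3]$ and $\chi'\ge1$ on $[1/2,2]$;
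\item $0\le h\le3$, $0\le h'\le1$, and $h'=1$ on $[-1,1]$.
\end{itemize}
Put $C_1=40(1+300\max\phi')$ and $C_2=4+6C_1\max\phi'$. For $v\in V_k$ with $k\ge1$, write $\phi_v=\phi(\ell_v(u_k))$ and $\chi_v=\chi(\ell_v(u_k))$, and let $\phi_{v_0}=1$. Define
\[
\delta_k=1-\sum_{v\in V_k}\phi_v,\quad
\omega_k=\delta_k\prod_{j<k}(1-\delta_j),\quad
E_k=\sum_{v\in V_{k-1}}\phi_v\,h(e_{k,a_k(v)}^Tw),\quad
\Lambda=\sum_{k=1}^T\omega_kE_k .
\]
Then $\delta_k\in[0,1]$, $\sum_k\omega_k\le1$, and $E_k,\Lambda\in[0,3]$. The weights $\omega_k$ select the first block that does not yet hold a label. Finally, let $F=F_0+F_A+F_B$, where
\begin{align*}
F_0&=\tfrac12\sum_k\|u_k\|^2+\tfrac{C_1}2\|w\|^2,\\
F_A&=-C_1\Lambda+C_2\sum_k\sum_{v\in V_k}\big(2\cdot{\bf 1}[v\notin A_k]-1\big)\chi_v,\\
F_B&=-\sum_k\sum_{s\in\mathcal M}\phi(\ell_{e_{k,s}}(w))\,h(c_{b_k(s)}^Tu_k)+2C_2\sum_k\sum_{v\in V_k\setminus B_k}\chi_v .
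\end{align*}
Alice knows $F_A$ and Bob knows $F_B$. Alice's first term pulls the register to the current key. Bob's first term reads the key and pulls $u_k$ to the next label. The remaining terms attract $u_k$ to common labels and repel it from all others.

\begin{lemma}[{\bf uniform smoothness}]\label{smooth}
There is a universal $\beta\ge C_1$ such that each $G\in\{F_A,F_B\}$ is $C^\infty$ and satisfies $|G|\le\beta T$, $|\nabla G|_\infty\le\beta$ and $\|\nabla^2G\|\le\beta$. Moreover, $|\nabla F_B(z)-\nabla F_B(z')|_\infty\le\beta|z-z'|_\infty$.
\end{lemma}
\pf The functions $\phi\circ\ell_e$ and $\chi\circ\ell_e$ vanish outside the cell of $e$. By \eqref{ell} and \eqref{cell} they are smooth, and they and their first two derivatives are universally bounded. Near any point, at most one cell of each code is involved. Hence the sums of $\chi_v$ have bounded gradient blocks and bounded block-diagonal Hessians. The first term of $F_B$ locally involves only $w$ and one block $u_k$. So every block row of $\nabla^2F_B$ has at most two nonzero blocks, each bounded. This proves the claims about $F_B$.

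It remains to bound the derivatives of $\Lambda$. Let primes denote derivatives along a unit direction whose $u_j$-block is $\zeta_j$. Each $E_k,E_k',E_k''$ is bounded, so it suffices to bound $\sum_k|\omega_k'|$ and $\sum_k|\omega_k''|$. Since $\delta_j$ is a nonnegative function of $u_j$ with bounded Hessian,
\[
|\delta_j'|\le C\sqrt{\delta_j}\,\|\zeta_j\|,\qquad |\delta_j''|\le C\|\zeta_j\|^2 .
\]
Put $t_j=\exp(-\frac12\sum_{l\le j}\delta_l)$. Then $\sum_j\delta_jt_j^2\le\int_0^\infty e^{-s}ds=1$, so $\sum_jt_j|\delta_j'|\le C$ by the Cauchy--Schwarz inequality. Each $\omega_k$ is affine in each $\delta_j$, and for $i<j$,
\[
\sum_k\Big|\frac{\partial\omega_k}{\partial\delta_j}\Big|\le2\prod_{l<j}(1-\delta_l)\le Ct_j^2,\qquad
\sum_k\Big|\frac{\partial^2\omega_k}{\partial\delta_i\partial\delta_j}\Big|\le2\prod_{l<j,\,l\ne i}(1-\delta_l)\le Ct_it_j .
\]
Therefore $\sum_k|\omega_k'|\le C$ and $\sum_k|\omega_k''|\le C\sum_j\|\zeta_j\|^2+C(\sum_jt_j|\delta_j'|)^2\le C$. \done

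\begin{lemma}[{\bf stationary points display common labels}]\label{decode}
Suppose $|\nabla F(z)|_\infty\le1/40$. Let $k\in[T]$ and suppose $A_j\cap B_j=\{v_j\}$ for all $1\le j<k$. Then $u_k$ lies in the cell of a common label.
\end{lemma}
\pf We first show that for a codeword $e$ and any $a\ge0$,
\begin{equation}\label{pull}
\|u-h'(e^Tu)e-a\nabla\ell_e(u)\|\le1/40\quad\Longrightarrow\quad\ell_e(u)>2/3,
\end{equation}
where the term in $a$ is absent if $u=0$. Write $u=te+u^\perp$. By \eqref{ell}, the component along $e$ gives $t\ge h'(t)-1/40$, which forces $t\ge39/40$. The orthogonal component is $(1+49a/\|u\|)u^\perp$, so $\|u^\perp\|\le1/40$. Hence $\ell_e(u)\ge t-49\|u^\perp\|^2/(2t)>2/3$.

Next we compute $g\triangleq\nabla_{u_k}F$. If $u_k$ lies in the cell of $v$, then
\[
g=u_k-p+\alpha\nabla\ell_v(u_k),\qquad
p\triangleq\sum_s\phi(\ell_{e_{k,s}}(w))\,h'(c_{b_k(s)}^Tu_k)\,c_{b_k(s)},\qquad\|p\|\le1,
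\]
for a scalar $\alpha$. If $u_k$ lies in no cell, then $g=u_k-p$. The total coefficient of $\chi_v$ in $F$ is $-C_2$ if $v$ is common and at least $C_2$ otherwise. The function $\Lambda$ depends on $u_k$ only through $\phi_v$, which enters $\delta_k$ and $E_{k+1}$. Each of these contributes at most $3$ to $|\partial\Lambda/\partial\phi_v|$. Since $\phi'$ is supported where $\chi'\ge1$, the choice of $C_2$ gives
\begin{equation}\label{sign}
\alpha\le0\text{ if $v$ is common},\qquad\alpha\ge0\text{ otherwise},\qquad|\alpha|\ge4\text{ if }\ell_v(u_k)\in[1/2,2].
\end{equation}

Assume now that $\phi_{v_j}=1$ for all $j<k$, which is true for $k=1$. We show that $u_k$ lies in the cell of a common label $v$, and that $\phi_{v_k}=1$ if $v=v_k$. The lemma then follows by induction.

{\em Case 1: $\delta_k<1$.} Then $\ell_v(u_k)>1/2$ for some $v$. If $\ell_v(u_k)\le2$, then \eqref{ell} and \eqref{sign} give
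\[
|g^T\nabla\ell_v|\ge4\|\nabla\ell_v\|^2-2-\|\nabla\ell_v\|\ge\|\nabla\ell_v\|,
\]
so $\|g\|\ge1$, which is impossible. Thus $\|u_k\|\ge\ell_v(u_k)>2$ and $\phi_v=1$. If $v$ were not common, we would have $g^Tu_k/\|u_k\|\ge\|u_k\|-1>1$. So $v$ is common.

{\em Case 2: $\delta_k=1$.} Then $\omega_k=1$ and all other weights vanish. With $e=e_{k,a_k(v_{k-1})}$,
\[
\nabla_wF=C_1\big(w-h'(e^Tw)e\big)+\nabla_wF_B,\qquad\|\nabla_wF_B\|\le297\max\phi' .
\]
By the choice of $C_1$, we get $\|w-h'(e^Tw)e\|\le1/40$. By \eqref{pull}, $\phi(\ell_e(w))=1$, and so $p=h'(c_{v_k}^Tu_k)c_{v_k}$. If $u_k$ lay in no cell, or in the cell of $v_k$, then \eqref{pull} and \eqref{sign} would give $\phi_{v_k}=1$, contrary to $\delta_k=1$. So $u_k$ lies in the cell of some $v\ne v_k$. If $v$ were not common, then \eqref{cell} and \eqref{sign} would give $g^Tu_k/\|u_k\|\ge1/3-0.3>1/40$. So $v$ is common. \done

We now turn $F$ into a game with convex player problems.

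\begin{lemma}[{\bf team games}]\label{game}
There is a universal $c_0>0$ with the following property. Assume \eqref{reg}, let $m\ge1$, and let $T=\lfloor c_0\frac\Delta\eps\min\{m,\kappa\}\rfloor$. For every relay problem of length $T$ and every $n\ge\dim z$, there is a deterministic game between two teams of $m$ players, on the balls of Theorem \ref{comm}, that satisfies Assumption \ref{A} and the following.\\
(a) The costs of the first team depend only on Alice's data, and those of the second only on Bob's.\\
(b) If $\sum_i\reg_i<18m\eps$, then a fixed linear function of the first team's strategies is a point $z$ with $|\nabla F(z)|_\infty\le1/40$.
\end{lemma}
\pf Coordinates beyond $\dim z$ are ignored by all costs. Put $\mu=160\beta^2$ and
\[
Q(x,y)=F_0(x)+F_A(x)+F_B(y)+\tfrac\mu2\|x-y\|^2 .
\]
By Lemma \ref{smooth}, $Q$ is convex in $x$ and convex in $y$, $\|\nabla^2Q\|\le3\mu$, and $Q(0)-\inf Q\le4\beta T$.

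Suppose $\|\nabla Q\|\le1/160$. The $y$-gradient gives $|x-y|_\infty\le2\beta/\mu$. Since $\nabla F(x)=\nabla_xQ+\nabla_yQ+\nabla F_B(x)-\nabla F_B(y)$,
\begin{equation}\label{QF}
\|\nabla Q(x,y)\|\le1/160\quad\Longrightarrow\quad|\nabla F(x)|_\infty\le1/80+2\beta^2/\mu=1/40 .
\end{equation}

Restrict $x$ and $y$ to balls of radius $r\ge12\beta\sqrt T$. The gap function of $Q$ on these balls is
\[
G_Q=x^T\nabla_xQ+y^T\nabla_yQ+r(\|\nabla_xQ\|+\|\nabla_yQ\|).
\]
We claim that $G_Q\ge\frac r2\|\nabla Q\|$. This is clear if $\rho\triangleq\max\{\|x\|,\|y\|\}\le r/2$. Otherwise it follows from
\[
x^T\nabla_xQ+y^T\nabla_yQ\ge\|x\|^2+\|x-y\|^2-3\beta\sqrt T\rho\ge\rho^2/2-3\beta\sqrt T\rho\ge0 .
\]

Now set $\nu=\min\{m,\kappa\}$, $t=\sqrt{\nu/\kappa}\le1$, $\eta=19\eps/t$, and
\[
r=\frac{LD^2}{7680\mu\eta},\qquad \gamma=\frac D{2r},\qquad P_0(x,y)=\frac{L\gamma^2}{6\mu}\,Q(x/\gamma,y/\gamma).
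\]
The quantity $r^2\Delta/(144\beta^2LD^2)$ equals $c_0\nu\Delta/\eps$ for a universal $c_0$, and this defines $c_0$. Since $\Delta\le LD^2$, we obtain $r\ge12\beta\sqrt T$ and $P_0(0)-\inf P_0\le\Delta$. Also $\|\nabla^2P_0\|\le L/2$. From $\|\nabla Q(0)\|\le r$ we get $\|\nabla Q\|\le6\mu r$ on the balls of radius $r$. Hence $\|\nabla P_0\|\le LD/2\le M$ on the balls of radius $D/2$. Wherever $\|\nabla Q\|>1/160$, the gap function of $P_0$ is at least
\[
\frac{L\gamma^2}{6\mu}\cdot\frac r{320}=\eta .
\]

Let $\bar x$ and $\bar y$ be the average strategies of the two teams, and take $P=mP_0(\bar x,\bar y)$. A member of the first team has cost $P$ with the term $F_B$ deleted. A member of the second has cost $P$ with $F_A$ deleted. Then $P$ is a potential, (a) holds, and Assumption \ref{A} holds with $L_{ij}=L/(2m)$.

Consider the deviation in which a player moves a fraction $t$ of the way to the minimizer of its linearized cost. All members of a team have the same gradient. If $\|\nabla Q(\bar x/\gamma,\bar y/\gamma)\|>1/160$, summing the gains of these $2m$ unilateral deviations gives
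\[
\sum_i\reg_i\ge mt\eta-2m\cdot\frac L{4m}t^2D^2=19m\eps-\nu\eps/2\ge18m\eps .
\]
So (b) follows from \eqref{QF}, with $z=\bar x/\gamma$. \done

\subsection{Complexity Analysis}\label{s33}
For rounds we use pointer jumping on a tree. The next lemma is a variant of known bounds \cite{NW,KNTZ}; we prove the form we need. Every word $v\in[q]^k$ with $0\le k<T$ carries an independent uniform pointer $\pi(v)\in[q]$. Alice owns it if $k$ is even and Bob owns it if $k$ is odd. Let $v_0$ be the empty word, and let $v_{k+1}$ be $v_k$ followed by $\pi(v_k)$.

\begin{lemma}[{\bf pointer jumping}]\label{pj}
Let $T\ge2$ and $q=(16bT)^4$. After $T-2$ rounds in which each party sends $b\ge1$ bits, Alice can name $v_T$ with probability less than $1/2$.
\end{lemma}
\pf Fix the seed and append one empty round. Let $Z_r$ consist of $v_r$ and the messages of the first $r$ rounds. Each event $\{Z_r=z\}$ is the intersection of a condition on Alice's input and a condition on Bob's. So the inputs are independent given $Z_r$.

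Let $\Pi(v)$ list the pointers in the subtree rooted at $v$ that belong to the owner of $v$. Let $\Gamma_r$ be the expected total variation distance from uniform of the law of $\Pi(v_r)$ given $Z_r$. Then $\Gamma_0=0$. We claim that $\Gamma_{r+1}\le\Gamma_r+1/(70T)$ for $r\le T-2$.

Say Alice owns $v_r$; the other case is symmetric. Let $Y$ consist of $Z_r$ and Bob's next message. Its entropy is at most $2bT\ln2+T\ln q\le26bT^2$. For $j\in[q]$, let $t_j(Y)$ be the distance from uniform of the law of $\Pi(v_rj)$ given $Y$. These $q$ lists are disjoint parts of Bob's input, and relative entropy with respect to a product measure is superadditive. By Pinsker's inequality, $2\E\sum_jt_j(Y)^2$ is therefore at most the mutual information between $Y$ and Bob's input. Hence
\[
\E\,\frac1q\sum_jt_j(Y)\le\sqrt{13bT^2/q}\le\frac1{70T}.
\]
Given $Y$, the rest of $Z_{r+1}$ is a function of Alice's input and does not change the law of Bob's. So $\Gamma_{r+1}=\E\,t_{\pi(v_r)}(Y)$. The law of $\pi(v_r)$ given $Y$ equals its law given $Z_r$, which on average is within $\Gamma_r$ of uniform. As $0\le t_j\le1$, the claim follows.

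Take the odd $r\in\{T-2,T-1\}$. Given $Z_r$, the pointer $\pi(v_r)$ is independent of Alice's input. She guesses it, and hence $v_T$, with probability at most $1/q+1/70$. \done

For bits we use the set disjointness theorem \cite{KS,R}: {\em a public-coin protocol that decides, with error at most $1/3$, whether two subsets of a $u$-element universe are disjoint or share exactly one element must exchange $\Omega(u)$ bits.} The device of hiding the shared element among planted ones follows Raz and Wigderson \cite{RW}.

\medskip\noindent{\bf Proof of Theorem \ref{comm}.} Let $H=\lfloor N/2\rfloor\ge N/3$. If $N$ is odd, one player has zero cost. Alice simulates that player and all first-team players, and Bob simulates the rest. By \eqref{reg}, we may assume $T\ge4$ below.

(a) We cast pointer jumping, with $b=NW$, as a relay problem. Let $V_k=[q]^k$ and let $\mathcal M$ be the set of words of length at most $T$. Let $A_k$ consist of the words that follow Alice's pointers at every node she owns along their path, and define $B_k$ likewise. Then $A_k\cap B_k=\{v_k\}$. If Alice owns depth $k-1$, the map $a_k$ appends her pointer and $b_k$ returns the key. Otherwise $a_k$ returns the label and $b_k$ appends Bob's pointer. On keys of other lengths, $b_k$ takes a fixed value.

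Apply Lemma \ref{game} with $m=H$. As $T\le C\kappa^2$, the dimension in \eqref{dim} is at most $C\kappa^4\ln(NW\kappa)$. The expected total regret is at most $3H\eps$, so the total regret is below $18H\eps$ with probability at least $5/6$. In that event Alice reads off $v_T$ by Lemma \ref{decode}. By Lemma \ref{pj}, the protocol has more than $T-2$ rounds.

(b) Form $H$ independent pairs, each playing a game from Lemma \ref{game} with $m=1$, so that $T=\lfloor c_0\Delta/\eps\rfloor$. Each pair has its own intersecting sets $A_k,B_k\subseteq V_k=[q]$. The keys are all subsets of $[q]$, and
\[
a_k\equiv A_k,\qquad b_k(s)=\min(s\cap B_k),
\]
with $\min\emptyset=1$. By \eqref{dim}, $\dim z\le C(q+T\ln q)$, so we may take $q=\lfloor cn\rfloor$. Call a pair {\em successful} if its total regret is below $18\eps$. On every input, the expected number of unsuccessful pairs is at most $H/6$.

Given a disjointness instance on $HT(q-1)-(H-1)$ elements, Alice and Bob proceed as follows, using public randomness.
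\begin{enumerate}
\item They add $H-1$ new elements to both sets and permute the universe uniformly. The elements now shared are called {\em extras}.
\item They cut the universe into $HT$ blocks of size $q-1$, one for each pair and each $k$. To every block they append an element that belongs to both sets, and they permute the block uniformly. This defines all the sets $A_k$ and $B_k$.
\item They run the protocol, and Alice reads off the label, if any, displayed for each block. She sends those labels that come from her original set, using $O(HT\log q)$ bits. Bob reports an intersection if one of them is in his set.
\end{enumerate}
On disjoint inputs Bob never reports an intersection. Suppose instead that the sets share one element. Then there are $H$ extras. With $U=T(q-1)$, a given extra is the only one in its pair with probability
\[
\prod_{j=1}^{H-1}\Big(1-\frac{U-1}{HU-j}\Big)\ge\Big(1-\frac1H\Big)^{H-1}\ge\frac1e .
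\]
So in expectation at least $(1/e-1/6)H>H/5$ pairs are successful and contain exactly one extra. In such a pair, one block has two common labels and every other block has one. By Lemma \ref{decode}, Alice reads off one of those two labels.

Exchanging two shared elements changes neither party's set. Hence, given the sets produced in step 2, each of the two labels is equally likely to be the extra. So Alice reads off at least $H/10$ extras in expectation. For the same reason, given the sets produced in step 1, the original shared element is uniform among the $H$ extras, independently of all later choices. Bob therefore finds it with probability at least $1/10$.

Eleven repetitions reduce the error below $1/3$. If the protocol uses $\mathcal B$ bits, we conclude that $\mathcal B+CHT\log q\ge cHTq$. Since $q$ is large, $\mathcal B\ge c\,nN\Delta/\eps$. \done

\begin{remark}
If every message arrives $\tau$ iterations late, then $\tau+1$ consecutive iterations can be simulated in one round with longer messages. By Theorem \ref{comm}(a), no scheme can improve the term $\tau\frac\Delta\eps\min\{N,\kappa\}$ in Corollary \ref{cup}(b).
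\end{remark}

The construction also applies directly to optimization.

\begin{corollary}[{\bf distributed nonconvex optimization}]
Two machines hold $g_1,g_2:\R^n\to\R$ with $L$-Lipschitz gradients, and $g=g_1+g_2$ satisfies $g(0)-\inf g\le\Delta$. Let $T_0=L\Delta/\eta^2\ge C$. Suppose that on every such input a protocol gives the first machine a point with $\|\nabla g\|\le\eta$, with probability at least $5/6$.\\
(a) If messages have at most $W$ bits and $n\ge CT_0^2\ln(WT_0)$, it uses at least $cT_0$ rounds.\\
(b) If $n\ge CT_0\ln T_0$, it uses at least $c\,nT_0$ bits.
\end{corollary}
\pf Put $\gamma=80\beta\eta/L$ and $T=\lfloor\Delta/(2L\gamma^2)\rfloor$. Take
\[
g_1(z)=\frac{L\gamma^2}{2\beta}(F_0+F_A)(z/\gamma),\qquad g_2(z)=\frac{L\gamma^2}{2\beta}F_B(z/\gamma).
\]
These are admissible by Lemma \ref{smooth}, and $\nabla g(z)=40\eta\nabla F(z/\gamma)$. Apply Lemma \ref{decode} and the two reductions above with $H=1$. \done

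\section{Lower Bounds on Sampling}\label{s4}
We now allow unlimited communication. A {\em method} knows the strategy sets and the constants. It repeatedly chooses a player $i$ and a profile $x\in X$, by any randomized rule, and observes $\nabla_{x_i}\psi_i(x;\xi)$ for a fresh $\xi$.

\subsection{Game Design and Preliminary Results}
A gain of $\eps$ is hardest to detect when it requires a move of length about $D$. A bounded strategy set cannot retain many orthogonal moves of this length. In the game below, each long move $w_k$ is therefore undone once it has been recorded in three variables $a_k,b_k,c_k$, which will be given a much smaller scale.

The first player chooses $a\in[0,1]^T$ and $w\ge0$ with $\|w\|\le1$. The second chooses $b,c\in[0,1]^T$. Both maximize
\[
U=\sum_{k=1}^TU_k,\qquad U_k=w_kd_k+3a_k(b_k+c_k),\qquad d_k=c_{k-1}+b_k-2c_k,
\]
where here $c_0=1$. We call $(w_k,a_k,b_k,c_k)$ {\em site} $k$.

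\begin{lemma}\label{chain}
If the sum $\Gamma$ of the two regrets is at most $1/24$, then $c_T\ge3/4$.
\end{lemma}
\pf As $U$ is affine in each player's strategy, $\Gamma=\Gamma_w+\Gamma_a+\Gamma_b+\Gamma_c$. The four terms are nonnegative and satisfy
\begin{align*}
\Gamma_w&\ge\max_kd_k-\sum_kw_kd_k, &\Gamma_a&=3\sum_k(b_k+c_k)(1-a_k),\\
\Gamma_b&\ge\sum_kw_k(1-b_k), &\Gamma_c&\ge\sum_k(3a_k-2w_k)_+(1-c_k).
\end{align*}
For numbers in $[0,1]$ we have $w\le(3a-2w)_++3w(1-a)$ and $w(1-a)\le w(1-b)+b(1-a)$. Hence $\sum_kw_k(1-c_k)\le\Gamma_c+3\Gamma_b+\Gamma_a$. Since $d_k\le2(1-c_k)$, it follows that $\max_kd_k\le6\Gamma\le1/4$.

Suppose $c_{k-1}\ge3/4$. Then $d_k\le1/4$ gives $c_k\ge1/4$. The bound on $\Gamma_a$ gives $a_k\ge17/18$, so $3a_k-2w_k\ge5/6$. The bound on $\Gamma_c$ now gives $c_k\ge19/20$. The claim follows by induction. \done

\subsection{Complexity Analysis}
\begin{theorem}[{\bf samples}]\label{samp}
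Assume \eqref{reg}. There are a dimension $n$ and strategy sets for which every method that achieves $\E[\Reg(\hat x)]\le\eps$ under Assumption \ref{A} uses at least $cN\Delta M^2D^2/\eps^3$ samples. This holds even if every cost is a bilinear form plus a linear term.
\end{theorem}
\pf Put $H=\lfloor N/2\rfloor$, $\lambda=120\eps$, $T=\lfloor\Delta/(48\lambda)\rfloor$, $r=D/2$, and
\[
\pi=\Big(\frac{40\lambda}{MD}\Big)^2\le1,\qquad S=\Big\lfloor\frac{HT}{4\pi}\Big\rfloor,\qquad\pi'=\frac1{16(S+1)} .
\]
It suffices to show that $S$ samples are not enough.

{\em The game.} Form $H$ independent pairs, and give any remaining player zero cost. Let
\[
Y_0=\{y\in\R^{n'}_+:\|y\|\le r\},\qquad Y_1=Y_0\cap[0,r/\sqrt T]^{n'} .
\]
The two strategy sets of a pair are $Y_0\times Y_1$ and $Y_1\times Y_1$. They have dimension $n=2n'$ and diameter at most $D$. Place the entries of $rw$, $ra/\sqrt T$, $rb/\sqrt T$ and $rc/\sqrt T$ at uniformly random distinct coordinates of the four respective factors, independently for each factor and each pair. From now on, sizes and gradients refer to these coordinates.

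Both players of a pair have cost $\Phi=\sum_k\Phi_k$, where $\Phi_k=-\lambda U_k$. Its bilinear part has norm at most $\sqrt{28}\,\lambda T/r^2\le\Delta/(2D^2)\le L$. Each player's gradient has norm at most $19\lambda T/D\le M/2$. Also $\Phi(0)-\min\Phi\le8\lambda T\le\Delta$.

{\em The samples.} Fix a small $\vartheta>0$. Let $s_k=\sum(t/\vartheta-1)_+^2$, where $t$ runs over the pair's coordinates at sites $k,\dots,T$. Put $\sigma_k=(1-s_k)_+^2$ and $\sigma_0=0$. These functions are $C^1$, and $\|\nabla\sigma_k\|\le4/\vartheta$. Define
\[
\Phi^0=\sum_k(1-\sigma_k)\Phi_k,\qquad\Phi^1=\sum_k(1-\sigma_{k-1})\Phi_k,\qquad
\psi=\Phi^0+\frac\zeta\pi(\Phi^1-\Phi^0)+\frac{\zeta'}{\pi'}(\Phi-\Phi^1),
\]
where $\zeta$ and $\zeta'$ are independent Bernoulli variables with means $\pi$ and $\pi'$. Then $\E\psi=\Phi$ and $\E\nabla\psi=\nabla\Phi$.

To bound the variance at a point, let $j$ be the first index with $s_j<1$. If there is none, the variance is zero. All coordinates at sites $j,\dots,T$ are below $2\vartheta$. Hence $\Phi_k=O(\vartheta^2)$ and $\nabla\Phi_k=O(\vartheta)$ for $k>j$, while
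\[
|\Phi_j|\le2\lambda\vartheta/r+O(\vartheta^2),\qquad\|\nabla\Phi_j\|\le\lambda/r+O(\vartheta).
\]
The implied constants depend only on $T$, $\lambda$ and $r$. Consequently $\|\nabla(\Phi-\Phi^1)\|=O(\vartheta)$ and $\|\nabla(\Phi-\Phi^0)\|\le9\lambda/r+O(\vartheta)$. Choose $\vartheta<r/(2\sqrt T)$ so small that
\[
\|\nabla(\Phi^1-\Phi^0)\|\le20\lambda/D,\qquad\|\nabla(\Phi-\Phi^1)\|^2\le\pi'M^2/4 .
\]
Each coin then contributes variance at most $M^2/4$, so Assumption \ref{A} holds.

{\em What a sample reveals.} Suppose that all coordinates at sites beyond $k$ are below $\vartheta$, and that $\zeta'=0$. Near such a point, $\sigma_l=1$ for $l>k$. So $\psi$ locally depends only on sites $1,\dots,k$ if $\zeta=0$, and only on sites $1,\dots,k+1$ if $\zeta=1$.

Couple the method with an idealized run of at most $S$ samples that uses the same seed and the same coins $\zeta$. In the idealized run, a sample with $\zeta=1$ first discloses the positions of the next site of the queried pair. The reply is computed with $\zeta'=0$, with undisclosed variables set to zero and their gradient components set to zero. The history of this run depends on the positions only through those disclosed. So each undisclosed position remains uniform among at least $n'-T$ coordinates.

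The part of a query or of the output that belongs to one pair has at most $D^2/\vartheta^2$ coordinates of size $\vartheta$ or more. The probability that such a coordinate is ever at a position not yet disclosed is at most
\[
\frac{4T(S+H)D^2}{\vartheta^2(n'-T)},
\]
which is at most $1/16$ for large $n'$. The probability that some $\zeta'$ equals $1$ is also at most $1/16$. Outside these two events the runs coincide, and every pair whose last site is undisclosed ends with $c_T<1/2$.

The expected number of pairs whose last site is disclosed is at most $S\pi/T\le H/4$. Hence in expectation at least $5H/8$ pairs end with $c_T<1/2$. By Lemma \ref{chain},
\[
\E[\Reg(\hat x)]\ge\frac{5H}{8N}\cdot\frac\lambda{24}\ge\frac{5\lambda}{576}>\eps .
\]
The same inequality therefore holds for some fixed choice of the positions. \done

\section{Concluding Remarks}
We have determined the numbers of rounds and of samples, and up to a logarithm the number of bits, needed to compute an approximate Nash equilibrium of a high-dimensional stochastic potential game with convex players. Inexact best response with random inertia attains all three simultaneously, and it pays the smallest possible price for delays.

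Several questions remain. The logarithmic gap for bits is not closed, and the lower bounds say nothing about low dimensions. Our criterion is the average regret; for the largest regret we have not determined the dependence on $N$. Finally, the upper bound uses the rival-by-rival form of Assumption \ref{A}(b) when several players move together. For $N>\kappa$, we do not know whether the optimal numbers of rounds and samples can be attained together if $L$ bounds only the Lipschitz constant of $\nabla P$.

\end{document}
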